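# The accuracy limit of two-impulse rendezvous planning from the $\mathrm{SE}_2(3)$ state transition matrix at low thrust

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathrm{SE}_2(3)$ rendezvous planner of Condie, Woodbury and Goppert works from one cached state transition matrix and has an attitude-induced accuracy floor. We determine how far any planner, linear or not, can lower that floor using the same matrix and the end states of the reference. We assume two-body gravity, matched control, a chief starting on a circular or elliptic orbit, a nondegenerate horizon, and small separation and relative speed. The thrust program is arbitrary subject to a small bound $a$. To first order in $a$, we bound the best worst-case terminal position error above and below within a factor of $\sqrt2$. The upper bound comes from a planner that reads thrust moments out of the matrix. The lower bound comes from two references with exactly the same matrix and end states, and it is positive unless the attitude error is a rotation about the orbit normal. As the horizon $T$ shrinks, the bounds agree through order $T^8$, with an explicit constant for every eccentricity. On a circular orbit of mean motion $n$, for a small attitude error $\theta$ about the worst axis, the optimal error is asymptotically $\theta^2an^6T^8/327680$. The log-coordinate and Cartesian planners give $\theta^2an^2T^4/16$ and $\theta^2aT^2/4$.

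## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,\ u$ | thrust acceleration bound and inertial thrust acceleration of the chief |
| $d,\ w$ | initial separation and post-impulse relative velocity |
| $\mathcal D(u)$ | cached data |
| $e,\ f,\ n$ | eccentricity, true anomaly and mean motion of the coasting arc |
| $E_-,\ E_+$ | lower and upper error coefficients, s$^2$ |
| $G,\ K$ | tidal tensor and impulse response of the coasting arc |
| $k,\ \lambda$ | $1+e\cos f$ and $e\sin f/k$ |
| $\mathcal M$ | best worst-case terminal position error |
| $p,\ \bar p,\ p_0$ | deputy, chief and coasting positions |
| $Q,\ \phi,\ \theta$ | inertial attitude error, its rotation vector and its angle |
| $\hat r,\ \hat y,\ \hat h$ | radial, transverse and normal unit vectors of the coasting arc |
| $s_Q$ | tilt factor $\sin^2(\theta/2)\sin^2\alpha$ |
| $\mathcal V$ | space of weights whose thrust moments the cache records |
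| $\alpha,\ \gamma$ | polar angle and azimuth of the attitude-error axis |
| $\Phi,\ \Phi^{\rm tr}$ | $9\times9$ transition matrix and its translational block |

## 1. Introduction

Onboard rendezvous guidance commonly relies on a state transition matrix (STM) that is computed once and reused as navigation estimates change. For a coasting chief this matrix is known in closed form, on circular orbits [1] and on elliptic ones [2, 3]. When both vehicles thrust, a difference in attitude misdirects the deputy's acceleration, and the planner must predict the resulting displacement.

Lie-group methods describe this coupling well. Building on invariant filtering [4] and on the error dynamics of [5], Condie, Woodbury and Goppert [6] derived a two-impulse planner from a $9\times9$ STM on $\mathrm{SE}_2(3)$ that is independent of the attitude error. Its accuracy is limited by an attitude-induced gravity residual. A Cartesian planner with the same structure has a different residual, and a coupling ratio $\kappa$ indicates which is smaller. To remove the floor, [6] proposes either reintegrating the matrix for each attitude estimate or storing second-order transition tensors [7].

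Three other lines of work are relevant. Junkins and Singla [8] compared coordinate choices by their nonlinearity, and Hudson and Scheeres [9] showed that fourteen Fourier coefficients of the thrust govern averaged orbital motion. Optimal recovery [10] studies how well a linear quantity can be estimated from finitely many others, and we use its standard duality argument. Finally, Lazrag, Rifford and Ruggiero [11] controlled the linearized geodesic flow through second-order variations, using the method of [12]. We borrow that idea. Their theorem does not apply here, because the gravity field is fixed and only the path through it can vary.

This paper asks how much of the floor in [6] is forced by the matrix itself. We allow every planner that reads the matrix and the end states of the reference, and we measure its miss in the nonlinear two-body model. Throughout, control is matched, the horizon is nondegenerate, and thrust, separation and relative speed are small. The attitude error need not be small. The contributions are:

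1. *A more accurate planner from the same data* (Theorem 1). An algebraic correction gives a miss of at most $E_+s_Qa$, plus a remainder of the same order as the quadratic gravity term. No term linear in the separation survives outside that remainder.

2. *A lower bound for every planner* (Theorem 2). We construct two thrust programs with identical cached data. To first order in $a$, every planner misses by at least $E_-s_Qa$ in the worst case, where $0<E_-\le E_+\le\sqrt2E_-$.

3. *An eighth-order law* (Theorem 3). For every $e<1$, both coefficients equal the same explicit multiple of $T^8$, up to $O(T^9)$. The multiple is positive for every azimuth when $e\le0.8$, and for all but at most two azimuths otherwise.

4. *Circular orbits at all horizons* (Theorem 4). We give an explicit bound valid for every $T$, and show that $E_\pm\sim\frac34T^2$ on long horizons.

To our knowledge, no earlier lower bound covers all planners that use this matrix.

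Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds, and Sections 5 and 6 evaluate them. Section 7 compares them with the planners of [6], and Section 8 concludes.

## 2. Preliminaries

### 2.1. Equations of Motion

Let $g(p)=-\mu p/\|p\|^3$. Fix a coasting arc $p_0(t)$, $0\le t\le T$, on a Keplerian ellipse with $0\le e<1$, and put $r=\|p_0\|$. The chief starts at $(p_0(0),\dot p_0(0))$ and follows a fixed, known attitude history $\bar R(t)$. Its inertial thrust acceleration $u(t)$ is *admissible* if it is measurable and $\|u\|_\infty\le a$.

Under matched control the vehicles share body-frame acceleration and angular velocity. If $R$ is the deputy's attitude, then $Q=R\bar R^\top$ is constant, and
$$
\ddot{\bar p}=g(\bar p)+u,\qquad \ddot p=g(p)+Qu. \tag{1}
$$
Write $\rho=p-\bar p$, $d=\|\rho(0)\|$, and $Q=\operatorname{Exp}(\phi)$ with $\phi=\theta\hat\phi$ and $\theta<\pi$.

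Resolve the axis as $\hat\phi=\sin\alpha\,\hat q+\cos\alpha\,\hat h$, with $\hat q$ a unit vector in the orbital plane. The *azimuth* $\gamma$ is the angle from $\hat r(T)$ to $\hat q$, measured in the direction of motion and taken modulo $\pi$. Define
$$
\Pi=I-\hat h\hat h^\top,\qquad S=2\hat q\hat q^\top-\Pi,\qquad s_Q=\sin^2\tfrac\theta2\,\sin^2\alpha. \tag{2}
$$
Thus $S$ reflects the orbital plane across $\hat q$. Also $s_Q=\frac12(1-\hat h\cdot Q\hat h)$, so $s_Q$ measures how far $Q$ tilts that plane.

### 2.2. Cached Data and Planners

Multiplying each block of the log-error of [6] by $\bar R$ turns its matched-control model into
$$
\dot\zeta_p=\zeta_v,\qquad \dot\zeta_v=Dg(\bar p)\,\zeta_p+\phi\times u,\qquad \dot\phi=0. \tag{3}
$$
Let $\Phi$ be the STM of (3) over $[0,T]$, with blocks $\Phi_{pp},\Phi_{pv},\Phi_{pR},\dots$, and let $\Phi^{\rm tr}$ be its $6\times6$ translational block. Since $\bar R$ is known, $\Phi$ is equivalent to the matrix of [6]. The cached data are
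$$
\mathcal D(u)=(\Phi,\ \Delta p,\ \Delta\dot p),\qquad \Delta p=\bar p(T)-p_0(T),\quad \Delta\dot p=\dot{\bar p}(T)-\dot p_0(T).
$$

A *planner* is any function that maps $\mathcal D(u)$ and the deputy's initial state to a post-impulse relative velocity $w=\dot\rho(0^+)$ with $\|w\|\le w_*$. Here $w_*>0$ is a sufficiently small constant depending only on the coasting arc. It excludes distant Lambert branches. A planner may know $p_0$, $\bar R$, $T$ and $a$, and need not be continuous. For small $a$ and $d$, all five planners compared in [6] are of this kind.

The arrival impulse does not affect terminal position, so we study
$$
\mathcal M=\inf_{\text{planners}}\ \sup_{\|u\|_\infty\le a}\|\rho(T)\|,
$$
with $\rho$ computed from (1).

For the coasting arc, put $G=Dg(p_0)$. Let $\Phi_0(t)$ be its $6\times6$ STM and $Y(t)$ the top three rows of $\Phi_0(t)$. Since $\Phi_0$ is symplectic, the position response at $t$ to an impulse at $\tau$ is
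$$
K(t,\tau)=-Y(t)\,\mathbb J\,Y(\tau)^\top,\qquad \mathbb J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}. \tag{4}
$$
We assume that the horizon is *nondegenerate*, meaning that $K(T,0)$ is invertible.

**Lemma 1 (Redundancy of the coupling blocks).** *The triple $(\Phi^{\rm tr},\Delta p,\Delta\dot p)$ determines $\mathcal D(u)$.*

*Proof.* Rotational symmetry gives $Dg(\bar p)(\phi\times\bar p)=\phi\times g(\bar p)$. Hence $\zeta_p=\phi\times\bar p$ solves (3), and
$$
\begin{bmatrix}\Phi_{pR}\\ \Phi_{vR}\end{bmatrix}\phi=\begin{bmatrix}\phi\times\bar p(T)\\ \phi\times\dot{\bar p}(T)\end{bmatrix}-\Phi^{\rm tr}\begin{bmatrix}\phi\times p_0(0)\\ \phi\times\dot p_0(0)\end{bmatrix}.
$$
The last block row of $\Phi$ is $[0\ \ 0\ \ I]$. ∎

### 2.3. Expansion of the Terminal Miss

The following vector is computable from $Q$ and the cache:
$$
b=\frac{\sin\theta}{\theta}\Phi_{pR}\phi+(1-\cos\theta)\Big[\big(\tfrac12\sin^2\alpha-1\big)\Pi\Delta p-\sin^2\alpha\,\hat h\hat h^\top\Delta p+\cos\alpha\,(I-2\hat h\hat h^\top)\Phi_{pR}(\hat h\times\hat\phi)\Big]. \tag{5}
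$$
It satisfies $b=O(\theta a)$.

**Lemma 2 (Terminal miss).** *For small $a$, $d$ and $\|w\|$, uniformly in $Q$ and in admissible $u$,*
$$
\rho(T)=\Phi_{pp}\rho(0)+\Phi_{pv}w+b+s_Q\int_0^TK(T,t)\,S\,u\,dt+O\big((d+\|w\|+\theta a)^2\big). \tag{6}
$$

*Proof.* By (1) and Grönwall's inequality, $\|\rho\|_\infty=O(d+\|w\|+\theta a)$. Moreover,
$$
\ddot\rho=Dg(\bar p)\rho+(Q-I)u+O(\|\rho\|^2).
$$
Apply variation of constants with
$$
Q-I=\tfrac{\sin\theta}{\theta}[\phi]_\times+(1-\cos\theta)(\hat\phi\hat\phi^\top-I).
$$
The skew term gives exactly the first term of (5). In the symmetric term, replacing the impulse response along $\bar p$ by $K$ costs $O(\theta^2a^2)$. Now decompose
$$
\hat\phi\hat\phi^\top-I=\tfrac12\sin^2\alpha\,S+\big(\tfrac12\sin^2\alpha-1\big)\Pi-\sin^2\alpha\,\hat h\hat h^\top+\cos\alpha\,(I-2\hat h\hat h^\top)[\hat h\times\hat\phi]_\times .
$$
The kernel $K$ commutes with $\hat h\hat h^\top$. Also $\int Ku\,dt=\Delta p+O(a^2)$, and $\int K(v\times u)\,dt=\Phi_{pR}v+O(a^2)$ for $\|v\|\le1$. The last three terms therefore give the bracket in (5). The first gives the integral in (6). ∎

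### 2.4. Jacobi Fields in True Anomaly

Let $\mathcal L=d^2/dt^2-G$. A *Jacobi field* is a solution of $\mathcal LJ=0$, and the columns $Y_1,\dots,Y_6$ of $Y$ form a basis of them. Write $J=r(x\hat r+y\hat y+z\hat h)$, let a prime denote $d/df$, and put
$$
k=1+e\cos f,\qquad \lambda=e\sin f/k,\qquad m=3/k.
$$
The Tschauner–Hempel equations [2, 3] are
$$
y'+2x=c\ \ (\text{constant}),\qquad x''=(m-4)x+2c,\qquad z''=-z. \tag{7}
$$
The planar fields are spanned by the secular field $2p_0-3t\dot p_0$ and three periodic ones:
$$
(x,y)=(0,1),\qquad (x,y)=\operatorname{Re}\text{ and }\operatorname{Im}\text{ of }\big(k,\ i(1+k)\big)\mathrm e^{if}. \tag{8}
$$

We represent a planar vector function by the pair $(A,B)$ for which it equals $\frac{3\mu}{r^2}(A\hat r+2B\hat y)$. Put
$$
\chi=2\gamma-2\big(f-f(T)\big),\qquad \sigma_1=\sin\chi,\qquad \sigma_2=-\cos\chi.
$$
Along $p_0$ we have
$$
D^2g[v,v]=\tfrac{3\mu}{r^4}\big[2(\hat r\cdot v)v+\|v\|^2\hat r-5(\hat r\cdot v)^2\hat r\big],\qquad [S,G]=\tfrac{3\mu}{r^3}\sigma_1(\hat y\hat r^\top-\hat r\hat y^\top).
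$$
This gives the two representations used below:
$$
\Pi D^2g[J,J]\ \leftrightarrow\ (y^2-2x^2+z^2,\ xy), \tag{9}
$$
$$
\mathcal L(SJ)=[S,G]J\ \leftrightarrow\ (-\sigma_1y,\ \tfrac12\sigma_1x). \tag{10}
$$

## 3. Moment Recovery and the Planner

Only the integral in (6) remains to be estimated. The thrust displaces the chief, which changes the tidal tensor and hence $\Phi^{\rm tr}$. This section shows that the change records moments of $u$.

For a symmetric $6\times6$ matrix $\Lambda$, put $\mathcal B_\Lambda=\sum_{i,j}\Lambda_{ij}D^2g(p_0)[Y_i,Y_j]$. Define the finite-dimensional spaces
$$
\mathcal W=\{\mathcal B_\Lambda:\Lambda=\Lambda^\top\},\qquad \mathcal V=\{\psi:\mathcal L\psi\in\mathcal W\}.
$$
Differentiating $\ddot p=g(p)$ shows that $\mathcal V$ contains the first and second variations of every smooth family of Keplerian motions through $p_0$.

The product $D^2g[J,\tilde J]$ is planar when both fields are planar or both are normal, and it is normal in the mixed case. Hence $\Pi\mathcal W\subset\mathcal W$ and $\Pi\mathcal V\subset\mathcal V$.

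**Lemma 3 (Moments recorded by the cache).** *For $\psi\in\mathcal V$, let $\Lambda$ be the solution of $\mathcal L\psi=\mathcal B_\Lambda$ of least Frobenius norm. Then*
$$
\langle\psi\rangle:=\psi(T)\cdot\Delta\dot p-\dot\psi(T)\cdot\Delta p+\operatorname{tr}\!\big[\Lambda\mathbb J\big(\Phi_0(T)^{-1}\Phi^{\rm tr}-I\big)\big]=\int_0^T\psi\cdot u\,dt+O(a^2). \tag{11}
$$

*Proof.* For any $\eta$ with $\eta(0)=\dot\eta(0)=0$, integration by parts gives
$$
\int_0^T\psi\cdot\mathcal L\eta\,dt=\psi(T)\cdot\dot\eta(T)-\dot\psi(T)\cdot\eta(T)+\int_0^T\mathcal B_\Lambda\cdot\eta\,dt. \tag{12}
$$
Take $\eta=\bar p-p_0=O(a)$, for which $\mathcal L\eta=u+O(a^2)$. The matrix $Z(t)=\Phi_0(t)^{-1}\Phi^{\rm tr}(t)$ satisfies
$$
\dot Z=-\mathbb J\,Y^\top\big[Dg(p_0+\eta)-G\big]Y\,Z,\qquad Z(0)=I. \tag{13}
$$
Thus $\mathbb J(Z(T)-I)=\int Y^\top D^2g[\eta]\,Y\,dt+O(a^2)$. Since $g$ is a gradient, $D^2g$ is fully symmetric. The trace in (11) is therefore $\int\mathcal B_\Lambda\cdot\eta\,dt+O(a^2)$. ∎

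For $\nu\in\mathbb R^3$, let $J_\nu(t)=K(T,t)^\top\nu$. This is the Jacobi field with $J_\nu(T)=0$ and $\dot J_\nu(T)=-\nu$. The $\nu$-component of the integral in (6) is $\int SJ_\nu\cdot u\,dt$, so we must approximate $SJ_\nu$ from $\mathcal V$.

With $\|\psi\|_1=\int_0^T\|\psi\|\,dt$, define
$$
E_-=\max_{\|\nu\|=1}\ \min_{\psi\in\mathcal V}\|SJ_\nu-\psi\|_1,\qquad 
E_+=\min_{\nu\mapsto\psi_\nu}\ \max_{\|\nu\|=1}\|SJ_\nu-\psi_\nu\|_1, \tag{14}
$$
where the second minimum runs over linear maps $\mathbb R^3\to\mathcal V$. Both numbers depend only on the coasting arc and $\gamma$.

Note that $SJ_{\hat h}=0$. Taking best approximants for two orthonormal planar directions and extending linearly gives
$$
E_-\le E_+\le\sqrt2\,E_-. \tag{15}
$$

**Theorem 1 (Planner from the cached matrix).** *Let $\psi_\nu$ attain $E_+$, and define the vector $b_S$ by $\nu\cdot b_S=\langle\psi_\nu\rangle$. For sufficiently small $a$ and $d$, the planner*
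$$
w=-\Phi_{pv}^{-1}\big[\Phi_{pp}\rho(0)+b+s_Qb_S\big] \tag{16}
$$
*satisfies, for every admissible $u$,*
$$
\|\rho(T)\|\le E_+s_Qa+C(d+\theta a)^2. \tag{17}
$$
*The constant $C$ depends only on the coasting arc and $\gamma$.*

*Proof.* Since $\Phi_{pv}=K(T,0)+O(a)$ is invertible, $w=O(d+\theta a)$. In particular $\|w\|\le w_*$. Lemmas 2 and 3 give, for every unit $\nu$,
$$
\nu\cdot\rho(T)=s_Q\int_0^T(SJ_\nu-\psi_\nu)\cdot u\,dt+O\big((d+\theta a)^2\big).
$$
The integral is at most $E_+a$. ∎

*Remark 1 (Computation).* The vectors $b$ and $b_S$ are affine in the cached entries. Their coefficients come from $Q$ and the coasting arc, so (16) needs no further integration along the thrusting reference. Any other linear choice of $\psi_\nu$ gives (17) with its own approximation error in place of $E_+$. Section 6 gives such a choice in closed form.

## 4. Twin References and the Lower Bound

Lemma 3 suggests comparing two thrust programs $\pm u$ orthogonal to $\mathcal V$. Their caches agree only to first order, however, and a nonlinear planner might exploit the difference. This section corrects them so that the caches agree exactly.

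### 4.1. The Missing Moment

**Lemma 4 (Positivity).** *For every coasting arc and every $\gamma$, $E_->0$.*

*Proof.* Take $\nu$ along $\dot p_0(T)$. The field $J_\nu$ changes the orbital energy by $-\dot p_0(T)\cdot\nu\ne0$. It therefore changes the period and has a nonzero secular component.

Suppose $SJ_\nu\in\mathcal V$. Then $[S,G]J_\nu$ is a combination of planar products $D^2g[J,\tilde J]$. By analyticity this identity holds for all $t$. Both sides are polynomials in $t$ with periodic coefficients, so the coefficients agree.

Since $D^2g[\dot p_0,\dot p_0]\ne0$, the $t^2$ coefficient shows that the square of the secular field is absent. The $t$ coefficient then gives
$$
D^2g[\dot p_0,J]=[S,G]\dot p_0
$$
for some periodic planar Jacobi field $J$. The velocity $\dot p_0$ is parallel to $\lambda\hat r+\hat y$, so (9) and (10) give
$$
y-2\lambda x=-\sigma_1,\qquad x+\lambda y=\lambda\sigma_1.
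$$
Hence $(1+2\lambda^2)x=2\lambda\sigma_1$, and $x$ has at least four zeros per revolution. By (8), $x/k$ is a combination of $\cos f$ and $\sin f$. Thus $x\equiv0$ and $y$ is constant, contradicting $y=-\sigma_1$. ∎

### 4.2. Second Variation of the Transition Matrix

Let $\mathcal Z$ be the space of $\eta\in W^{2,\infty}([0,T];\mathbb R^3)$ with $\eta=\dot\eta=0$ at both ends. The path $\bar p=p_0+\eta$ has the coasting end states, and it is flown with thrust
$$
u=\ddot\eta-g(p_0+\eta)+g(p_0)=\mathcal L\eta+O(\|\eta\|^2). \tag{18}
$$
Since $Z(T)$ is symplectic, $\Omega(\eta)=\mathbb J\operatorname{Log}Z(T)$ is a symmetric matrix. It is smooth in $\eta$ near zero. Write
$$
\Omega(\eta)=\Omega_1\eta+\Omega_2(\eta,\eta)+O(\|\eta\|^3),
$$
with $\Omega_2$ symmetric bilinear, and put $\mathcal N=\ker\Omega_1$. As in Lemma 3, $\operatorname{tr}(\Lambda\Omega_1\eta)=\int\mathcal B_\Lambda\cdot\eta\,dt$.

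Let $q_\Lambda=\operatorname{tr}(\Lambda\Omega_2)$ and $P(\tau,t)=Y(\tau)\Lambda Y(t)^\top$. For $\dot Z=XZ$, the Magnus expansion [13] begins
$$
\operatorname{Log}Z(T)=\int_0^TX\,dt+\tfrac12\iint_{\tau<t}[X(t),X(\tau)]\,d\tau\,dt+O(\|X\|^3).
$$
Apply it to (13), using (4) and $K(\tau,t)=-K(t,\tau)^\top$. This gives
$$
q_\Lambda(\eta,\eta)=\tfrac12\int_0^T\operatorname{tr}\big(P(t,t)\,D^3g[\eta,\eta]\big)dt+\iint_{\tau<t}\operatorname{tr}\big(D^2g[\eta](t)\,K(t,\tau)\,D^2g[\eta](\tau)\,P(\tau,t)\big)d\tau\,dt. \tag{19}
$$

**Lemma 5 (Second-order nondegeneracy).** *Let $\Lambda\ne0$ be symmetric. Given finitely many smooth vector functions on $[0,T]$, there is $\eta\in C_c^\infty((0,T);\mathbb R^3)$, orthogonal to all of them in $L^2$, with $q_\Lambda(\eta,\eta)\ne0$.*

*Proof.* *Oscillating displacements.* Write $P(t)=P(t,t)$. Take $\eta=\beta(t)\sin(\omega t)\,v$, with $\beta$ a bump function and $v$ constant. Integrate by parts twice in $\tau$ in (19), using $K(t,t)=0$ and $\partial_\tau K(t,\tau)|_{\tau=t}=-I$. As $\omega\to\infty$,
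$$
q_\Lambda(\eta,\eta)=\frac14\int\beta^2\operatorname{tr}\big(P\,D^3g[v,v]\big)dt-\frac1{2\omega^2}\int\beta^2\operatorname{tr}\big((D^2g[v])^2P\big)dt+O(\omega^{-3}). \tag{20}
$$
The inner products of $\eta$ with the given functions are $O(\omega^{-3})$. A correction of that size, taken from a fixed finite-dimensional subspace of $C_c^\infty$, removes them and leaves (20) valid. It thus suffices to make one of the two integrals in (20) nonzero.

*Nonscalar $P$.* Suppose the traceless part $P^\circ$ of some $P(t_1)$ is nonzero. The function
$$
p\mapsto\operatorname{tr}\big(P(t_1)Dg(p)\big)=3\mu\,p^\top P^\circ p/\|p\|^5
$$
is homogeneous of degree $-3$. If its Hessian vanished at $p_0(t_1)$, Euler's relation would make its gradient and value vanish there too. The quadratic form $p^\top P^\circ p$ would then vanish there together with its first two derivatives, forcing $P^\circ=0$. So the first integral is nonzero for some $v$ and some $\beta$ supported near $t_1$.

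*Scalar $P$.* If $P(t)$ is always a multiple of $I$ and $P(t_1)\ne0$, the second integral is nonzero for $v=\hat r(t_1)$ and $\beta$ supported near $t_1$.

*Vanishing $P$.* It remains to exclude $P\equiv0$. In that case $M=\dot Y\Lambda Y^\top$ is skew, while $\dot M=\dot Y\Lambda\dot Y^\top$ is symmetric. Hence $M$ is constant and $\dot Y\Lambda\dot Y^\top=0$. Differentiating the last identity gives $[M,G]=0$, so $M\hat r(t)=0$ for all $t$. Since $\hat r$ turns and $M$ is skew, $M=0$. Then $\Phi_0\Lambda\Phi_0^\top=0$, contradicting $\Lambda\ne0$. ∎

Call $\eta\in\mathcal N$ *regular* if the map $(\zeta_1,\zeta_2)\mapsto\Omega_1\zeta_1+\Omega_2(\eta,\zeta_2)$ takes $\mathcal Z\times\mathcal N$ onto the symmetric $6\times6$ matrices.

**Lemma 6 (Regular displacements).** *Regular displacements are dense in $\mathcal N$.*

*Proof.* Let $\mathcal A=\{\Lambda:\mathcal B_\Lambda=0\}$. By duality, $\eta$ is regular exactly when no nonzero $\Lambda\in\mathcal A$ has $q_\Lambda(\eta,\cdot)=0$ on $\mathcal N$.

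Put $\mathcal N_c=\mathcal N\cap C_c^\infty$. Choose $\eta^\circ\in\mathcal N_c$ to maximize the rank $j$ of the pairing $q_\Lambda(\eta^\circ,\zeta)$ on $\mathcal A\times\mathcal N_c$. Pick $\Lambda_i$ and $\zeta_l$, $1\le i,l\le j$, with $q_{\Lambda_i}(\eta^\circ,\zeta_l)=\delta_{il}$.

Suppose $j<\dim\mathcal A$. Then some nonzero $\Lambda_0\in\mathcal A$ has $q_{\Lambda_0}(\eta^\circ,\cdot)=0$ on $\mathcal N_c$. The entries of $\Omega_1$ and the functionals $q_{\Lambda_i}(\eta^\circ,\cdot)$ are integrals against smooth functions. Lemma 5 therefore supplies $\zeta_0\in\mathcal N_c$ with $q_{\Lambda_0}(\zeta_0,\zeta_0)\ne0$ and $q_{\Lambda_i}(\eta^\circ,\zeta_0)=0$ for all $i$. It follows that
$$
\det\big[q_{\Lambda_i}(\eta^\circ+\varepsilon\zeta_0,\zeta_l)\big]_{0\le i,l\le j}=\varepsilon\,q_{\Lambda_0}(\zeta_0,\zeta_0)+O(\varepsilon^2),
$$
which contradicts maximality. Hence $j=\dim\mathcal A$.

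For any $\eta\in\mathcal N$, the determinant of $[q_{\Lambda_i}(\eta+\varepsilon\eta^\circ,\zeta_l)]_{1\le i,l\le j}$ is a monic polynomial in $\varepsilon$. So $\eta+\varepsilon\eta^\circ$ is regular for all but finitely many $\varepsilon$. ∎

### 4.3. Construction of the Twins

**Theorem 2 (Lower bound for every planner).** *Fix $\gamma$ and $\delta\in(0,1)$. For every sufficiently small $a$ there are admissible thrust programs $u_+$ and $u_-$ with*
$$
\mathcal D(u_+)=\mathcal D(u_-)
$$
*and the following property. For every $Q$ of azimuth $\gamma$, every sufficiently small $\rho(0)$, and every $\|w\|\le w_*$, the two terminal misses satisfy*
$$
\max_\pm\|\rho_\pm(T)\|\ge(1-\delta)E_-s_Qa-C(d+\theta a)^2. \tag{21}
$$
*The same lower bound therefore holds for $\mathcal M$. The constant $C$ depends only on the coasting arc, $\gamma$ and $\delta$.*

*Proof.* *First-order choice.* By the Hahn–Banach theorem there are a unit $\nu$ and a function $u_*$, orthogonal to $\mathcal V$, with
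$$
\|u_*\|_\infty\le1,\qquad \int_0^TSJ_\nu\cdot u_*\,dt=E_-.
$$
Solve $\mathcal L\eta_*=u_*$ with zero initial data. Applying (12) to Jacobi fields shows that $\eta_*\in\mathcal Z$. Applying it to all of $\mathcal V$ then shows that $\eta_*\in\mathcal N$. By Lemmas 4 and 6, some regular $\eta$ near $(1-\delta/2)\eta_*$ satisfies
$$
\|\mathcal L\eta\|_\infty<1,\qquad \int_0^TSJ_\nu\cdot\mathcal L\eta\,dt\ge(1-\delta)E_-.
$$

*Exact matching.* For $(\zeta_1,\zeta_2)\in\mathcal Z\times\mathcal N$, consider
$$
a^{-2}\big[\Omega(-a\eta+a\zeta_2+a^2\zeta_1)-\Omega(a\eta)\big].
$$
Because $\Omega_1\eta=\Omega_1\zeta_2=0$, this extends smoothly to $a=0$, with value
$$
\Omega_1\zeta_1-2\Omega_2(\eta,\zeta_2)+\Omega_2(\zeta_2,\zeta_2).
$$
That value vanishes at $\zeta_1=\zeta_2=0$, and its derivative there is onto by regularity. Restrict to a finite-dimensional subspace on which the derivative is invertible. The implicit function theorem then gives a zero with $\zeta_1,\zeta_2=O(a)$.

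We obtain $\eta_+=a\eta$ and $\eta_-=-a\eta+O(a^2)$ in $\mathcal Z$ with $\Omega(\eta_+)=\Omega(\eta_-)$. By (18) their thrusts are $u_\pm=\pm a\mathcal L\eta+O(a^2)$, which are admissible for small $a$. The two references share their end states and $\Phi^{\rm tr}$. Lemma 1 gives $\mathcal D(u_+)=\mathcal D(u_-)$.

*Separation of the misses.* If $\|\rho_+(T)\|\ge E_-s_Qa$, then (21) holds. Otherwise (6) gives $\|w\|\le O(d+\theta a)+C_1\|w\|^2$, where $C_1$ depends only on the coasting arc. With $w_*\le1/(2C_1)$ this yields $w=O(d+\theta a)$.

Subtract the two instances of (6). Their first three terms are identical, so
$$
\nu\cdot\big(\rho_+(T)-\rho_-(T)\big)=2s_Qa\int_0^TSJ_\nu\cdot\mathcal L\eta\,dt+O\big((d+\theta a)^2\big).
$$
This proves (21). A planner must return the same $w$ for both references, so the bound applies to $\mathcal M$. ∎

**Corollary 1 (Accuracy limit).** *Fix the coasting arc and $Q$, and let $a\to0$ with $d^2=o(a)$. Then*
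$$
E_-s_Q\le\liminf\frac{\mathcal M}{a}\le\limsup\frac{\mathcal M}{a}\le E_+s_Q\le\sqrt2\,E_-s_Q.
$$
*In particular, $\mathcal M=o(a)$ if and only if $Q$ is a rotation about the orbit normal.*

## 5. Short Horizons and the Eighth-Order Law

We now fix the orbit, the arrival point and $\gamma$, and let $T\to0$ in (14). The quantities $r$, $k$, $\lambda$ and $\dot f$ in the constants below are evaluated at arrival. Define
$$
N=\begin{bmatrix}10k(1+2\lambda^2)&\lambda(11-25k)\\ 25k\lambda&10k(1+2\lambda^2)+4\end{bmatrix},\qquad 
\Gamma=\frac{\big\|N(\cos2\gamma,\ \sin2\gamma)^\top\big\|}{70k^2\sqrt{1+9\lambda^2}}. \tag{22}
$$

**Lemma 7 (Derivatives of the recorded weights).** *For $0\le e<1$, the space $\Pi\mathcal W$ has dimension $11$. At every $f$, the derivatives of orders $0,\dots,5$ of its pairs $(A,B)$ fill exactly one hyperplane $\ell=0$, where*
$$
\ell=-\tfrac{k}{12}\big(A^{(5)}-6\lambda B^{(5)}\big)+\text{terms of lower order}. \tag{23}
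$$
*For the pairs representing $\mathcal L(SJ_\nu)$, the values at arrival satisfy*
$$
\max_{\|\nu\|=1}|\ell|=\frac{2}{r\dot f}\big\|N(\cos2\gamma,\ \sin2\gamma)^\top\big\|. \tag{24}
$$

*Proof.* This is a direct computation from (7), given in Appendix A. ∎

**Theorem 3 (Eighth-order law).** *For $0\le e<1$, as $T\to0$,*
$$
E_\pm=\frac{\Gamma\,\dot f^{\,6}\,T^8}{4^7}+O(T^9). \tag{25}
$$
*If $e\le0.8$, then $\Gamma>0$ for every arrival point and every $\gamma$. For larger $e$, it vanishes for at most two azimuths at each arrival point. On a circular orbit,*
$$
\Gamma=\sqrt{\frac{\cos^22\gamma}{49}+\frac{\sin^22\gamma}{25}}.
$$

*Proof.* *Taylor polynomials.* Since $SJ_\nu$ is planar, we may replace $\mathcal V$ by $\Pi\mathcal V$ in (14). This space has dimension $4+11=15$.

Put $\tau=t-T$. The degree-seven Taylor polynomial of a planar $\psi$ at $\tau=0$ is equivalent to the values of $\psi$, $\dot\psi$ and the derivatives of $\mathcal L\psi$ of orders $0,\dots,5$. By Lemma 7, the Taylor polynomials of $\Pi\mathcal V$ therefore fill the hyperplane $\ell=0$ in a space of dimension $16$.

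Let $\hat s$ be the unit vector along $\hat r-3\lambda\hat y$ at arrival. For $\psi=v\tau^7+O(\tau^8)$, equation (23) and the identity $\mu=r^3\dot f^2/k$ give
$$
\ell=-\frac{140k^2\sqrt{1+9\lambda^2}}{r\dot f^{\,7}}\ \hat s\cdot v. \tag{26}
$$
Thus $\hat s\tau^7$ is transverse to the hyperplane. Consequently $\Pi\mathcal V$ has a basis whose leading terms are
$$
\hat s\,\tau^j\quad(0\le j\le6),\qquad (\hat h\times\hat s)\,\tau^j\quad(0\le j\le7).
$$
Moreover, there is $\psi^\circ_\nu\in\Pi\mathcal V$, linear in $\nu$, such that
$$
SJ_\nu-\psi^\circ_\nu=C_\nu\,\hat s\,\tau^7+O(\tau^8).
$$
Dividing (24) by the coefficient in (26) gives $\max_{\|\nu\|=1}|C_\nu|=\Gamma\dot f^{\,6}$.

*Rescaling.* Put $\tau=Tx$ with $x\in[-1,0]$, and divide each basis function by its leading power of $T$. The rescaled basis is within $O(T)$ of its leading monomials, which are linearly independent.

Up to $O(T^9)$, the distance from $SJ_\nu$ to $\Pi\mathcal V$ is therefore $|C_\nu|T^8$ times the $L^1$ distance from $\hat sx^7$ to the span of those monomials. Projecting on $\hat s$ identifies this distance with the least $L^1$ norm of a monic polynomial of degree seven.

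By the Korkine–Zolotareff theorem [14], the least $L^1$ norm of a monic polynomial of degree $j$ on an interval of length one is $4^{-j}$. The same extremal polynomial serves for every $\nu$, so the approximants can be chosen linear in $\nu$. This proves (25) for both $E_-$ and $E_+$.

*Nonvanishing.* We have $N\ne0$ and
$$
\det N=5k\big[8+20k+(205k-39)\lambda^2+80k\lambda^4\big].
$$
This is positive when $k\ge1/5$, which holds for $e\le0.8$. In general $\ker N$ has dimension at most one, which gives at most two azimuths. The circular formula follows on setting $k=1$ and $\lambda=0$. ∎

## 6. Circular Orbits as a Special Case

**Theorem 4 (Circular orbits).** *Let $e=0$. For every $T$ and $\gamma$,*
$$
E_+\le\frac{13}{35840}\,n^6T^8. \tag{27}
$$
*As $nT\to\infty$,*
$$
E_\pm=\tfrac34T^2+O(T/n). \tag{28}
$$

*Proof.* *The recorded weights.* Choose units with $n=r=1$. Identify the orbital plane with $\mathbb C$ so that $p_0=\mathrm e^{i\tau}$, where $\tau=t-T$. The classical elliptic expansion [15] writes nearby Keplerian motions as
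$$
L\Big[\big(1-\tfrac12|\epsilon|^2\big)\mathrm e^{iM}-\tfrac32\epsilon+\tfrac12\bar\epsilon\,\mathrm e^{2iM}+\tfrac38\bar\epsilon^2\mathrm e^{3iM}+\tfrac18\epsilon^2\mathrm e^{-iM}\Big]+O(|\epsilon|^3).
$$
Here $L$ is the semimajor axis, $\epsilon$ the complex eccentricity, and $M=L^{-3/2}\tau+M_0$. The first and second derivatives in $(L,M_0,\epsilon)$ lie in $\mathcal V$. So does the second variation under a tilt about a planar axis $\hat q\in\mathbb C$, which is $\frac12(\hat q^2\mathrm e^{-i\tau}-\mathrm e^{i\tau})$.

These variations span the following space. It has real dimension $15$, so it is all of $\Pi\mathcal V$:
$$
\Pi\mathcal V=\operatorname{span}_{\mathbb C}\{\mathrm e^{-i\tau},\ 1,\ \mathrm e^{i\tau},\ \tau\mathrm e^{i\tau},\ \mathrm e^{2i\tau},\ \tau\mathrm e^{2i\tau},\ \mathrm e^{3i\tau}\}\ \oplus\ \mathbb R\,\tau^2\mathrm e^{i\tau}. \tag{29}
$$

*The required weights.* For $\nu=\nu_r+i\nu_y$, the Clohessy–Wiltshire solution is
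$$
J_\nu=-\nu_r\big(\tfrac i2\mathrm e^{2i\tau}-2i\mathrm e^{i\tau}+\tfrac{3i}2\big)-\nu_y\big(\mathrm e^{2i\tau}+(2-3i\tau)\mathrm e^{i\tau}-3\big),
$$
and $SJ_\nu=\mathrm e^{2i\gamma}\overline{J_\nu}$. The complex span in (29) is invariant under time shifts. In the centered variable $x=\tau+T/2$ we therefore have
$$
SJ_\nu\equiv c_1\mathrm e^{-2ix}+c_2\,ix\,\mathrm e^{-ix}\pmod{\mathcal V}. \tag{30}
$$
The coefficients are real-linear in $\nu$. For unit $\nu$ they satisfy $|c_1|\le1$ and $|c_2|=3|\nu_y|$.

*Bound for every horizon.* For fixed $x$, let $H(l)$ be the Hermite interpolant of $F(l)=\mathrm e^{ilx}$ at the zeros of
$$
\varpi(l)=(l+1)\,l\,(l-1)^2(l-2)^2(l-3).
$$
As functions of $x$, both $H(-2)$ and $\partial_lH(-1)$ lie in (29). Seventh divided differences of $F$ have modulus at most $|x|^7/7!$, by the Hermite–Genocchi formula. Since $\varpi(-2)=-1440$ and $\partial_l\varpi(-1)=144$,
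$$
|\mathrm e^{-2ix}-H(-2)|\le\tfrac27|x|^7,\qquad |ix\,\mathrm e^{-ix}-\partial_lH(-1)|\le\tfrac1{35}|x|^7.
$$
Substituting these approximants in (30) leaves an error of at most $\frac{13}{35}|x|^7$. Its integral over $|x|\le T/2$ is $13T^8/35840$, which proves (27).

*Long horizons.* Equation (30) directly gives $E_+\le\frac34T^2+T$. For the lower bound take $\nu_y=1$ and
$$
u_*=\tfrac13c_2\,i\operatorname{sgn}(x)\,\mathrm e^{-ix}.
$$
Its pairing with the right side of (30) is $\frac34T^2+O(1)$, and it is orthogonal to $\mathbb C\,\mathrm e^{-ix}$.

The complex span of (29) has a basis of eight functions $(x/T)^j\mathrm e^{ilx}$. In the time-averaged inner product, their Gram matrix converges to a positive definite matrix, and their products with $u_*$ are $O(1/T)$. Subtracting the orthogonal projection of $u_*$ on this span thus changes $u_*$ by $O(1/T)$ uniformly.

The resulting function annihilates $\mathcal V$, has supremum norm $1+O(1/T)$, and pairs with $SJ_\nu$ to give $\frac34T^2+O(T)$. Hence $E_-\ge\frac34T^2-O(T)$. ∎

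## 7. Comparison with Existing Planners

### 7.1. Worst-Case Errors

**Proposition 1 (Planners of [6]).** *Fix $Q$ and let $d=0$. The worst-case misses of the linearized Cartesian and log-coordinate planners are $aE_C+O(a^2)$ and $aE_L+O(a^2)$. As $T\to0$,*
$$
E_C=\tfrac12|\mathrm e^{i\theta}-1-i\theta|\,T^2+O(T^4),\qquad E_L=\tfrac1{24}\big\|[G,J_\ell]\,[\phi]_\times\big\|\,T^4+O(T^5),
$$
*where $J_\ell$ denotes the left Jacobian of $\mathrm{SO}(3)$ at $\phi$.*

*Proof.* We work to first order in $a$. The Cartesian miss is $\int K(T,t)(Q-I-[\phi]_\times)u\,dt$. Since $K(T,t)=(T-t)I+O(T^3)$, the formula for $E_C$ follows.

The log-coordinate planner predicts $\rho=J_\ell\zeta_p$, where $\mathcal L\zeta_p=\phi\times u$ and $\zeta_p(0)=\zeta_p(T)=0$. Because $J_\ell[\phi]_\times=Q-I$,
$$
\mathcal L(\rho-J_\ell\zeta_p)=[G,J_\ell]\zeta_p,
$$
with zero initial data. To leading order in $T$, $-\zeta_p(t)$ is an integral of $\phi\times u$ against a nonnegative kernel of mass $t(T-t)/2$. A constant thrust is therefore worst, and $\int_0^Tt(T-t)^2/2\,dt=T^4/24$. ∎

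For small $\theta$, $J_\ell=I+\frac12[\phi]_\times+O(\theta^2)$. With $v=\phi\times\hat r$ we have $[G,[\phi]_\times]=-\frac{3\mu}{r^3}(\hat rv^\top+v\hat r^\top)$. The norm in $E_L$ is thus $\frac{3\mu}{2r^3}\theta^2\|\hat\phi\times\hat r\|+O(\theta^3)$. Maximizing over the axis gives Table 1.

**Table 1.** Leading worst-case miss on a circular orbit with $d=0$. The limit $a\to0$ is taken first, followed by $nT\to0$ and $\theta\to0$.

| Planner | Terminal position error |
|---|---|
| Cartesian (linearized) [6] | $\theta^2aT^2/4$ |
| Log-coordinate [6] | $\theta^2an^2T^4/16$ |
| Planner (16) | $\theta^2an^6T^8/327680$ |
| Lower bound for every planner | $\theta^2an^6T^8/327680$ |

*Remark 2 (Scale).* Scenario S1 of [6] is a quarter-orbit transfer with $a/n^2=8.1$ km, $\theta=5^\circ$ and $\sin^2\alpha=2/3$. The reported misses are $9.02$ m for the log-coordinate planner and $21.3$ m for the Cartesian one. By (27), the first term of (17) is below $0.14$ m there, for every admissible thrust program. This figure excludes the remainder in (17). We have not evaluated its constant or simulated the planner.

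*Remark 3 (Long horizons).* On a circular orbit, $\|Q-I-[\phi]_\times\|\le\theta^2/2$ and $\|J_\nu\|_1\le\frac32T^2+O(T/n)$ for unit $\nu$. Hence $E_C\le\frac34\theta^2T^2(1+o(1))$ as $nT\to\infty$. Compare this with (28) for an axis in the orbital plane. To first order in $a$, no planner improves on the Cartesian one by more than a factor tending to $\theta^2/\sin^2(\theta/2)$, which is about $4$ for small $\theta$.

### 7.2. Remarks on Scope

*Remark 4 (Order of limits).* The constants in (17) and (21) depend on $T$. Theorems 3 and 4 describe the coefficient of $a$ as $a\to0$. They make no claim about $T\to0$ or $T\to\infty$ at fixed thrust.

*Remark 5 (Additional information).* The twin references use time-varying thrust. The lower bound does not constrain a planner that stores the thrust history, caches further integrals, or knows that the body-frame thrust is constant. Theorem 1 holds for constant thrust as well as for every other admissible program.

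## 8. Conclusions

At low thrust and under matched control, the cached $\mathrm{SE}_2(3)$ transition matrix and the reference end states support much higher short-horizon accuracy than the planners of [6] obtain. The translational block records moments of the thrust. Reading them reduces the part of the miss that is linear in thrust from fourth order in the horizon to eighth order.

No planner using the same data removes that part entirely, unless the attitude error preserves the orbit normal. Two references can share all cached data and still require different departure impulses. The upper and lower bounds differ by at most $\sqrt2$ on every nondegenerate elliptic arc. They have the same eighth-order term on short horizons and the same leading term on long circular ones.

It remains open to determine the optimal short-horizon error at fixed thrust, and to extend the upper bound to mismatched control and nonspherical gravity.

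## Appendix A. Derivatives of the Recorded Weights

This appendix proves Lemma 7. We use (7) together with
$$
k'=-\lambda k,\qquad m'=\lambda m,\qquad \lambda'=1+\lambda^2-m/3.
$$

*Upper bound on the dimension.* The space $\Pi\mathcal W$ is spanned by ten products of planar fields and three products of normal fields. By (9), the latter span $(1,0)$, $(\cos2f,0)$ and $(\sin2f,0)$. The square of the first field in (8) gives $(1,0)$. The squares of the other two sum to $(2-e^2\cos^2f,\,0)$. These are two independent relations, so $\dim\Pi\mathcal W\le11$.

*The differential relation.* For any pair $(A,B)$, define
$$
F_1=-\tfrac14(A'''+4A')-mB,\qquad H_1=\tfrac12\big[B'''+(4-m)B'-\lambda mB\big],
$$
$$
F_2=(F_1'-6H_1)/m,\qquad H_2=(3H_1'+8F_1)/m,
$$
$$
\ell=F_2'+\lambda H_2'-2\lambda F_2+(1-\lambda^2)H_2-2\lambda H_1-\tfrac{10}3F_1. \tag{A.1}
$$
The fifth-order terms of $\ell$ are those in (23). On the pair (9), these expressions are quadratic forms in $(c,x,x')$ with the following coefficients.

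| | $c^2$ | $cx$ | $cx'$ | $x^2$ | $xx'$ | $x'^2$ |
|---|---|---|---|---|---|---|
| $F_1$ | $0$ | $0$ | $9$ | $\lambda m$ | $4m-18$ | $0$ |
| $H_1$ | $3$ | $m-12$ | $0$ | $12-3m$ | $0$ | $-3$ |
| $F_2$ | $0$ | $11$ | $0$ | $2\lambda^2+\frac{11}3m-15$ | $6\lambda$ | $4$ |
| $H_2$ | $0$ | $3\lambda$ | $3$ | $-\lambda$ | $-4$ | $0$ |
| $H_2'$ | $6$ | $3\lambda^2+2m-17$ | $3\lambda$ | $15-\frac{11}3m-\lambda^2$ | $-2\lambda$ | $-4$ |
| $F_2'$ | $0$ | $12\lambda$ | $27$ | $\lambda(4\lambda^2+\frac{25}3m-20)$ | $10\lambda^2+\frac{40}3m-56$ | $6\lambda$ |

The combination (A.1) vanishes in every column. By polarization, $\ell=0$ on $\Pi\mathcal W$.

*Independence.* At a fixed $f$, the values $(x,x',y,c,z,z')$ are free. We show that the eleven quadratic forms
$$
A,\ A',\ A'',\ B,\ B',\ B'',\ F_1,\ H_1,\ F_2,\ H_2,\ H_2'
$$
are linearly independent.

Only the first three involve $z$ and $z'$, through the independent forms $z^2$, $2zz'$ and $2z'^2-2z^2$. Among the rest, only $B$, $B'$ and $B''$ involve $y$. Its coefficients in them are $x$, $x'$ and $(m-4)x+2c$, which are independent.

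For the last five, the table gives
$$
H_3:=2H_2'-4H_1-F_2-2\lambda H_2=3cx+(m-3-2\lambda^2)x^2-2\lambda xx'.
$$
Replace $H_2'$ by $H_3$. The columns $c^2$ and $x'^2$ then exclude $H_1$ and $F_2$ from any linear relation. On the columns $(cx,cx',xx')$, the rows $F_1,H_2,H_3$ have determinant
$$
\det\begin{bmatrix}0&9&4m-18\\3\lambda&3&-4\\3&0&-2\lambda\end{bmatrix}=54(1+\lambda^2)-36m=-\frac{54(1-e^2)}{k^2}\ne0.
$$
Thus the derivatives of orders at most five have rank $11$ on $\Pi\mathcal W$. They fill the hyperplane $\ell=0$ in $\mathbb R^{12}$, and $\dim\Pi\mathcal W=11$.

*Value on the required weights.* Now take the pair (10), for which $\sigma_1'=2\sigma_2$ and $\sigma_2'=-2\sigma_1$. The same definitions give
$$
\begin{aligned}
F_1&=-\sigma_1\big[3c+(m-6)x\big]-3\sigma_2x',\\
H_1&=\sigma_2\big[3c+(m-6)x\big]-3\sigma_1x',\\
F_2&=\sigma_1\big[(10k-1)x'-\lambda x\big]+\sigma_2\big[(20k-11)x-10kc\big],\\
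H_2&=\sigma_1\big[(40k-23)x-20kc\big]+\sigma_2\big[3\lambda x+(3-20k)x'\big].
\end{aligned}
$$
For $J_\nu$ we have $x=0$ at arrival. At that point,
$$
\begin{aligned}
F_2'&=\big[(40k-13)\sigma_2-\lambda(10k+1)\sigma_1\big]x'+\big[(40k-2)\sigma_1+10\lambda k\sigma_2\big]c,\\
H_2'&=\big[(80k-29)\sigma_1+\lambda(20k+3)\sigma_2\big]x'+\big[20\lambda k\sigma_1+(6-80k)\sigma_2\big]c.
\end{aligned}
$$
Substitution in (A.1) yields
$$
\ell=\big[20k(1+2\lambda^2)\sigma_2+\lambda(50k-22)\sigma_1\big]x'+\big[\big(20k(1+2\lambda^2)+8\big)\sigma_1-50k\lambda\sigma_2\big]c.
$$
At arrival $\sigma_1=\sin2\gamma$ and $\sigma_2=-\cos2\gamma$, so
$$
\ell=2\,(-x',\ c)\,N\,(\cos2\gamma,\ \sin2\gamma)^\top.
$$
Finally, $J_\nu(T)=0$ and $\dot J_\nu(T)=-\nu$ give $(x',c)=-(\nu\cdot\hat r,\ \nu\cdot\hat y)/(r\dot f)$. Maximizing over unit $\nu$ proves (24). ∎
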